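# Age-Aware Gossip Meets the Cut-Set Bound up to a Factor log log n on Every Network with Reciprocal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the version age of $n$ nodes that track a source by gossiping over an arbitrary topology with reciprocal link rates, $\lambda_{ij}=\lambda_{ji}$. The source changes at rate $\lambda_e$. A policy knows the rates and senses, at no cost, who has received each packet. It may shift the total gossip rate among the nodes over time, but the receiver of a packet is always random. Let $\Gamma$ be the smallest total rate entering a set of nodes. We show that every node can be kept at average age $O\big((\lambda_e/\Gamma)\log\log n\big)$ while no node exceeds its original average gossip rate. No policy with this restriction brings the worst node below $(\lambda_e/\Gamma-1)/2$. The factor $\log\log n$ is order-optimal: there are node-transitive networks on which every policy loses it. We also show that, if only the total rate $n\lambda$ is constrained, the $O(1)$ age that ASUMAN attains on the fully-connected network is attainable on every connected regular graph.

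## I. Introduction

Yates [1] introduced a model in which nodes forward their latest version of a source to random neighbors at fixed Poisson rates. With rate $\lambda$ per node, the average version age is $\Theta(\log n)$ on the fully-connected network [1], $\Theta(\sqrt n)$ on the ring and $\Theta(n^{1/3})$ on the grid [2], [3]. Many of these transmissions are useless, since the sender is no fresher than the receiver.

Mitra and Ulukus [4] proposed to sense the ages and hand the total rate to the freshest nodes. Their scheme, ASUMAN, has $O(1)$ age on the fully-connected network, and [5] improves its constant and simplifies its signalling. On rings and grids, however, ASUMAN does worse than blind gossip, and [6] recovers $O(1)$ age by using fully-connected clusters. This leaves open what age awareness can achieve on a given network, and which property of the network limits it.

We answer this question for the age of the worst node, the fairness metric of [7], when the link rates are reciprocal. The limiting property is the minimum cut $\Gamma$. It is known to determine broadcast throughput [8], [9], but throughput results allow long delays and do not bound the age. Our results assume free sensing of all receptions, and are as follows.

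- Among policies that do not raise any node's average rate, the best worst-node age lies between $(\lambda_e/\Gamma-1)/2$ and $O((\lambda_e/\Gamma)\log\log n)$. On node-transitive networks, the lower bound $\lambda_e/(2\Gamma)$ holds even when only the total rate is constrained (Theorems 1 and 2).
- On a hierarchical network, every policy has age $\Omega((\lambda_e/\Gamma)\log\log n)$ (Theorem 3).
- On every connected regular graph, with the rates of [4] and only the total rate constrained, the age can be made $O(\lambda_e/\lambda)$ (Theorem 4).

A factor $\log n$ in place of $\log\log n$ follows from classical reliability bounds [10], [11]: if every node that receives an update sends a burst of logarithmic length, the update reaches everyone. But $\log n$ is precisely the factor that ASUMAN removes. Shorter bursts need not carry the update far; on a ring they die out.

Our scheme sends bursts of length $O(\log\log n)$ and repairs their failures. We decompose the network into $O(\log n)$ levels of weak expanders. At each level, the bursts multiply the probability of missing a node by a polylogarithmic factor. The main step is a repair lemma which resets this probability to a fixed small value, at a cost proportional only to the part of the network that was missed.

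Several ingredients come from earlier work. The index in Lemma 2 is that of opportunistic routing [12]. Splitting along small cuts is from [13], and the use of maximally dense subgraphs as expanders is from [14]. Lemma 5 is in the spirit of anchored expansion [15], and uses the bound of [10]. The network of Theorem 3 is a version of Dyson's hierarchical lattice [16], whose percolation is studied in [17]. The two-hop step in Theorem 4 resembles the look-ahead of [18]. We prove what we use.

## II. System Model

The source is node $0$, the receivers are $\mathcal N=\{1,\dots,n\}$, and $V=\{0\}\cup\mathcal N$. The source version $N_s(t)$ is a Poisson process of rate $\lambda_e$. The source sends its current version to node $j$ at Poisson rate $\lambda_{0j}$. A node keeps the newest version $N_i(t)$ that it has received. Its version age is $\Delta_i(t)=N_s(t)-N_i(t)$, with $\Delta_i(0)=0$, and its average age is
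$$a_i=\limsup_{t\to\infty}\mathbb E[\Delta_i(t)].$$

The network has nominal gossip rates $\lambda_{ij}\ge0$ for $i,j\in\mathcal N$, with $\lambda_{ii}=0$. Put $r_i=\sum_j\lambda_{ij}$ and $B=\sum_i r_i$. A *policy* chooses rates $x_i(t)\ge 0$ with $\sum_i x_i(t)\le B$. Node $i$ sends packets with intensity $x_i(t)$, and each packet goes to $j$ with probability $\lambda_{ij}/r_i$, independently of the past. Nodes with $r_i=0$ are silent. Blind gossip is the policy $x_i(t)=r_i$. The model of [4] has $\lambda_{0j}=\lambda/n$ and $\lambda_{ij}=\lambda/(n-1)$.

A policy may use the nominal rates, common randomness and the whole past, including the receiver of each packet. This idealizes and extends the pilot signals of [4]: control signals are free and instantaneous, but do not carry the update. A policy cannot address packets or control the source. It is *rate-preserving* if
$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t x_i(s)\,ds\le r_i\quad\text{for all } i.$$

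The network is *reciprocal* if $\lambda_{ij}=\lambda_{ji}$ for $i,j\in\mathcal N$. It is *node-transitive* if any receiver can be mapped to any other by a permutation of $\mathcal N$ that preserves all gossip and source rates. Its minimum cut, assumed positive, is
$$\Gamma=\min_{\emptyset\ne S\subseteq\mathcal N}\ \sum_{i\in V\setminus S}\ \sum_{j\in S}\lambda_{ij}.\tag{1}$$

## III. The Cut-Set Bound

A node is *fresh* in a time window if a packet sent by the source in that window has reached it through a time-ordered chain of transmissions.

**Lemma 1.** *(a) Let $i$ be a fixed node, or a random node independent of the system. Suppose that for all $s\le t$, given the whole process $N_s$, node $i$ is not fresh in $(t-s,t]$ with probability at least $g(s)$. Then $\mathbb E[\Delta_i(t)]\ge\lambda_e\int_0^t g(s)\,ds$.*

*(b) Suppose that a policy ignores $N_s$ and restarts independently in frames of length $F$. If node $i$ becomes fresh in each frame with probability at least $1/2$, then $a_i\le3\lambda_eF$.*

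**Proof:** (a) A self-update at time $t-s$ is counted in $\Delta_i(t)$ whenever $i$ is not fresh in $(t-s,t]$. Sum over the self-updates and take expectations.

(b) Let $\sigma$ be the start of the last completed frame in which $i$ became fresh, or $0$ if there is none. Then $\mathbb E[t-\sigma]\le 3F$ and $\Delta_i(t)\le N_s(t)-N_s(\sigma)$. The claim follows since $\sigma$ is independent of $N_s$. ∎

**Theorem 1.** *Every rate-preserving policy has $\max_i a_i\ge\frac12(\lambda_e/\Gamma-1)$. On a node-transitive network, every policy has $\max_i a_i\ge\lambda_e/(2\Gamma)$.*

**Proof:** Let $S$ attain (1). Let $M(t)$ count the packets that enter $S$ from outside by time $t$. For a rate-preserving policy, $\mathbb E[M(t)]\le\Gamma t+o(t)$. Let $Y(t)$ count the self-updates since the last entry, so that $\Delta_i\ge Y$ for $i\in S$.

The entries split the self-update times $T_k\le t$ into $M(t)+1$ runs. A run of length $y$ contributes $y(y-1)/2$ to $\sum_k Y(T_k^-)$. Using the Cauchy–Schwarz inequality twice,
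$$\lambda_e\int_0^t\mathbb E[Y(s)]\,ds=\mathbb E\sum_kY(T_k^-)\ge\frac{(\lambda_et)^2}{2(\mathbb E[M(t)]+1)}-\frac{\lambda_et}{2}.$$
Dividing by $\lambda_e t$ gives the first claim.

For the second, replace $S$ by its image under an independent, uniformly random symmetry. A gossip packet now enters $S$ from outside with a probability that does not depend on its sender. The mean entry rate is therefore at most $\Gamma$ under any policy, even given $N_s$. Apply Lemma 1(a) to a node of $S$ with $g(s)=(1-\Gamma s)^+$. ∎

## IV. Opportunistic Gossiping via Bursts and Repairs

In this section the network is reciprocal. Put $z_{uv}=\lambda_{uv}/\Gamma$, and add fictitious links $z_{v0}=z_{0v}$. Write $z(X,Y)=\sum_{u\in X,v\in Y}z_{uv}$. Then $z$ is symmetric on $V$, and every cut has weight at least $1$.

We first spread a single update. A node $u$ that is active for *airtime* $\tau$ sends independent Poisson$(\tau z_{uv})$ numbers of packets to the nodes $v$. Packets on fictitious links are only simulated. Fix prices $c_u\ge\frac1{2(n+1)}$ with $\sum_{u\in V}c_u=1$, and write $c(X)=\sum_{u\in X}c_u$.

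Let $J=\max\{J_0,\lceil\log_2(n+1)\rceil+5\}$, where the absolute constant $J_0$ is large enough for the numerical inequalities below. Set
$$\alpha=500\ln J,\qquad\delta=J^{-12},\qquad\theta=\tfrac18,\qquad\varepsilon=\tfrac1{8J},\qquad\rho_i=\tfrac{2^i}{2(n+1)}.$$
Thus $\rho_0\le c_u$, $\rho_J\ge16$ and $|V|\le2^J$.

A *rule on* $S\subseteq V$ starts with one informed node, its *entry*, and activates only informed nodes. It may declare a node of $S$ informed at any time after that node has received a packet from an informed node. On being declared informed, a node is active once for airtime $\alpha$; this is its *burst*. All other airtime is *extra*, and costs $c_u$ per unit at node $u$. We regard the receivers of each burst as drawn in advance and hidden until the sender is informed.

We call $S$ *well connected* if $z(X,S\setminus X)\ge\theta$ for every nonempty $X\subsetneq S$.

**Lemma 2.** *Let $S$ be well connected and $v\in S$. There is a function $d_v:S\to[0,8]$, vanishing only at $v$, with the following properties. Put $\mathcal B_v(\rho)=\{u\in S:d_v(u)<\rho\}$.*

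*(a) From a nonempty informed set $I\subseteq S$, node $v$ can be informed at expected cost at most $\min_{u\in I}d_v(u)$. We call this fetching $v$.*

*(b) If $\rho>0$ and $\mathcal B_v(\rho)\neq S$, then $\sum_{u\in S}\min\{c_u/\rho,\ z(u,\mathcal B_v(\rho))\}\ge\theta$.*

**Proof:** Grow a set $K(y)$ from $K(0)=\{v\}$. Each $u\in S\setminus K(y)$ accumulates load at rate $z(u,K(y))$. It joins when its load reaches $c_u$, and $d_v(u)$ is the time at which it joins.

Until $K(y)=S$, the total load grows at rate at least $\theta$. Hence $d_v\le c(S)/\theta\le8$. The load of $u$ at time $\rho$ is at most $\min\{c_u,\rho\, z(u,\mathcal B_v(\rho))\}$, which gives (b).

For $u\ne v$, the construction gives $c_u=\sum_{w\in S}z_{uw}(d_v(u)-d_v(w))^+$. Always activate the informed node with the smallest $d_v$. The smallest informed value then decreases at mean rate $1$ per unit of cost, until it reaches $0$. This gives (a). ∎

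The next lemma is the repair step. Its error probability does not depend on how well the preceding rule did.

**Lemma 3.** *Let $S$ be well connected. Suppose that a rule on $S$ stops with a random informed set $I$ which contains all receivers in $S$ of the bursts of $I$. Put $U=S\setminus I$. The rule can be continued, at expected cost at most $J^7\,\mathbb E[c(U)]$, so that each $v\in S$ ends uninformed with probability at most $\delta$.*

**Proof:** Put $\Lambda=8J^5$, $\eta=J^{-4}$ and $\beta=16\ln(4J)$. Define
$$f_i(Y,X)=\sum_{w\in Y}\min\{c_w/\rho_i,\ z(w,X)\}.$$

*The repair.* Run rounds $i=J,J-1,\dots,0$. Let $W_i$ be the set of $u\in U$ for which $\mathcal B_u(\rho_i)$ has no informed node at the start of round $i$. In round $i$, select each $w\in U\setminus W_i$ independently with probability $p_w=\min\{1,\Lambda c_w/\rho_i\}$. Fetch each selected node and activate it for airtime $\Lambda/p_w$. Declare the receivers in $S$ informed.

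Node $w$ causes expected cost at most $p_w\rho_i+\Lambda c_w\le2\Lambda c_w$ per round. The total is at most $2\Lambda(J+1)c(U)\le J^7c(U)$. We have $W_J=\emptyset$, since $\rho_J>8$. In round $0$ every $p_w$ equals $1$, so only nodes of $W_0$ can end uninformed. It remains to bound $\mathbb P(v\in W_0)$.

*Two estimates.* Fix $X\subseteq S$. A node $w\in U\setminus W_{i+1}$ is selected in round $i+1$ and reaches $X$ with probability $p_w(1-e^{-\Lambda z(w,X)/p_w})$. The complementary probability is at most $\exp(-\frac\Lambda4 f_i(\{w\},X))$. This is immediate if $p_w=1$, and otherwise follows from $1-e^{-x}\ge\frac12\min\{1,x\}$.

Given the past, these events are independent over $w$. Consider the event
$$\mathcal G:\quad f_i\big(U\setminus W_{i+1},\mathcal B_u(\rho_l)\big)<\eta\quad\text{for all }0\le l\le i<J\text{ and }u\in W_l.$$
Since round $i+1$ precedes round $l$, the event $\mathcal G$ fails with probability at most $2^JJ^2e^{-\Lambda\eta/4}\le e^{-J}$.

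Next, for every fixed $X\subseteq S$,
$$\mathbb P\big(X\cap I=\emptyset,\ z(I,X)\ge\theta/2\big)\le e^{-\alpha\theta/2}.\tag{2}$$
To see this, reveal the bursts in the order in which their senders are informed. Measured against the accumulated weight $\sum_u z(u,X)$ of these senders, the burst packets into $X$ form a Poisson process of rate $\alpha$. Any such packet puts a node of $X$ in $I$.

*A test sequence.* We construct random sets $X_0,X_1,\dots$, independent of the whole run, to which (2) can be applied. Draw independent exponential variables $E_w$, $w\in S$, of rate $\beta$. Let $u_0=v$. Given $u_0,\dots,u_i$, put
$$X_i=\bigcup_{l\le i}\mathcal B_{u_l}(\rho_l).$$
Call $w$ *eligible* at step $i$ if $E_w\le f_i(\{w\},X_i)$. Let $u_{i+1}$ be the eligible node with the smallest label, and stop if there is none.

Let $\mathcal C$ be the event that some $X_k$ with $k<J$ has $X_k\cap I=\emptyset$ and $z(I,X_k)\ge\theta/2$. By (2),
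$$\mathbb P(\mathcal C)\le Je^{-\alpha\theta/2}.\tag{3}$$

Now fix a run in which $\mathcal G$ holds and $v\in W_0$. We show that $\mathcal C$ has conditional probability at least $1/(8J)$. Consider the *restricted* sequence, in which only nodes of $U$ can be eligible. Follow it as long as $u_l\in W_l$ for all $l\le i$ and $z(I,X_i)<\theta/2$.

At such a step, $X_i$ is disjoint from $I$. Lemma 2(b) gives $f_i(S,X_i)\ge\theta$, and hence $f_i(U,X_i)\ge\theta/2$. By $\mathcal G$ and subadditivity, $f_i(U\setminus W_{i+1},X_i)\le J\eta$. Say that the step *goes wrong* if no node of $U$ is eligible, or if some node of $U\setminus W_{i+1}$ is eligible.

View $E_w$ as the first point of a Poisson process of rate $\beta$ on a separate half-line. Step $l$ inspects only the intervals $[0,z(w,X_l)]$, which are determined by the earlier steps. Fix $i$ and $Y\subseteq U$. Concatenate the parts of $[0,c_w/\rho_i]$, $w\in Y$, in the order in which they are inspected. Their points form a Poisson process of rate $\beta$, and step $i$ has an eligible node in $Y$ exactly when its first point comes by length $f_i(Y,X_i)$.

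Taking $Y=U$ and $Y=U\setminus W_{i+1}$, we see that some step goes wrong with probability at most
$$J\big(e^{-\beta\theta/2}+\beta J\eta\big)\le\tfrac12.$$
Otherwise each step gives $u_{i+1}\in W_{i+1}$. Since $W_J=\emptyset$, the restricted sequence then reaches a first index $k<J$ with $z(I,X_k)\ge\theta/2$, and $X_k\cap I=\emptyset$.

The restricted sequence is independent of $(E_w)_{w\in I}$. If $k\ge1$, the original sequence agrees with it up to index $k$ whenever $E_w>z(w,X_{k-1})$ for all $w\in I$. This has probability $e^{-\beta z(I,X_{k-1})}\ge1/(4J)$. If $k=0$, agreement is automatic. This proves the conditional bound $1/(8J)$.

Combining it with (3),
$$\mathbb P(v\in W_0)\le8J^2e^{-\alpha\theta/2}+e^{-J}\le\delta.\qquad∎$$

We now decompose the network. For a family $\mathcal T$ of disjoint sets, called blocks, let $c(\mathcal T)$ be their total price. Let $e(\mathcal T)$ be the total weight of the undirected links joining different blocks of $\mathcal T$.

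**Lemma 4.** *There are successively coarser partitions $\mathcal P_0,\dots,\mathcal P_J$ of $V$, starting with the singletons and ending with $\{V\}$, such that:*

*(a) every nonempty $\mathcal T\subseteq\mathcal P_j$ with $c(\mathcal T)\le\rho_j$ has $e(\mathcal T)\le(\theta+j\varepsilon)(|\mathcal T|-1)$;*

*(b) if a block of $\mathcal P_j$ has a family $\mathcal S\subseteq\mathcal P_{j-1}$ of at least two children, then $c(\mathcal S)\le\rho_j$, and every nonempty $\mathcal T\subsetneq\mathcal S$ has*
$$z(\mathcal T,\mathcal S\setminus\mathcal T)\ge\theta+\varepsilon\min\{|\mathcal T|,|\mathcal S\setminus\mathcal T|\};$$

*(c) every block is well connected.*

**Proof:** For $j=0$, only single nodes meet the price condition in (a). Given $\mathcal P_{j-1}$, define
$$g(\mathcal T)=e(\mathcal T)-(\theta+j\varepsilon)(|\mathcal T|-1).$$
Among the nonempty families of unused blocks of $\mathcal P_{j-1}$ with price at most $\rho_j$, choose $\mathcal S$ maximizing $g$. If $g(\mathcal S)>0$, merge it into one block and repeat. The merged blocks and the leftovers form $\mathcal P_j$.

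By (a) for $j-1$, each merged block has price above $\rho_{j-1}$. A family $\mathcal T\subseteq\mathcal P_j$ of price at most $\rho_j$ therefore contains at most one merged block. If it contains none, then $g(\mathcal T)\le0$, because the procedure stopped. If it consists of the block merged from $\mathcal S$ and a family $\mathcal T'$ of leftovers, then
$$g(\mathcal T)=g(\mathcal S\cup\mathcal T')-g(\mathcal S)\le0.$$
This proves (a).

In (b), one side, say $\mathcal T$, has price at most $\rho_{j-1}$. From $g(\mathcal S)\ge g(\mathcal S\setminus\mathcal T)$ and (a) for $j-1$,
$$z(\mathcal T,\mathcal S\setminus\mathcal T)\ge(\theta+j\varepsilon)|\mathcal T|-e(\mathcal T)\ge\theta+\varepsilon|\mathcal T|.$$

Part (c) follows by induction, since a cut of a block either splits a child or separates whole children. Finally, if $\mathcal P_J$ had $k\ge2$ blocks, then $e(\mathcal P_J)\ge k/2$, because all cuts of $V$ have weight at least $1$. This contradicts (a), as $\theta+J\varepsilon=1/4$. ∎

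**Lemma 5.** *Let $\mathcal S$ be as in Lemma 4(b). Draw an arc from a child $A$ to another child $A'$ for each burst packet from a node of $A$ to a node of $A'$, whether or not the sender is ever informed. For any two children, with probability at least $1-\delta$, there is a directed path from the first to the second with at most $J^4-2$ arcs.*

**Proof:** Breadth-first search examines each pair of children in at most one direction. So the distance has the same law as in the undirected multigraph with Poisson$(\alpha z(A,A'))$ edges per pair. We work with this multigraph, and write $\mathbb P_a$ for its law with $a$ in place of $\alpha$. Let $k=|\mathcal S|$.

*Connected sets have many boundary edges.* Fix a nonempty $\mathcal T$ with $|\mathcal T|\le k/2$, and put $y=z(\mathcal T,\mathcal S\setminus\mathcal T)\ge\theta+\varepsilon|\mathcal T|$. Split $\mathcal T$ repeatedly along cuts of weight below $\theta/4$, until none of the $q$ resulting pieces has such a cut. The weight between pieces is at most $q\theta/4$, and each piece has boundary at least $\theta$ in $\mathcal S$. Hence $q\theta\le q\theta/2+y$, that is, $q\le16y$.

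Consider a piece with $s$ members, and increase $a$ from $0$. While the piece has $m\ge2$ components, they merge at rate at least $m\theta/8$. Its connection time is therefore dominated by the maximum of $s-1$ independent exponentials of rate $\theta/8$. At $a=\alpha/2$, all pieces are internally connected with probability at least
$$(1-e^{-\alpha/128})^{|\mathcal T|}\ge e^{-\varepsilon|\mathcal T|}\ge e^{-y}.$$

If $\mathcal T$ is connected at intensity $\alpha$, then some $q-1$ edges join the pieces in a tree. These survive a random thinning by $1/2$ with probability $2^{-(q-1)}$. The edges between pieces are independent of those inside them. Hence
$$\mathbb P_\alpha(\mathcal T\text{ connected})\le2^qe^{y}\,\mathbb P_{\alpha/2}(\mathcal T\text{ connected})\le e^{13y+\alpha y/2}\,\mathbb P_{\alpha/2}(\mathcal T\text{ is a component}).$$

Call $\mathcal T$ *bad* if it is connected and has fewer than $y$ boundary edges. A Poisson$(\alpha y)$ variable is below $y$ with probability at most $e^{2y-0.8\alpha y}$. Since $\alpha\ge300$ and $y\ge1/8$,
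$$\mathbb P_\alpha(\mathcal T\text{ bad})\le e^{-\alpha/32}\,\mathbb P_{\alpha/2}(\mathcal T\text{ is a component}).$$
A child lies in exactly one component. Summing over $\mathcal T$, a given child lies in a bad set with probability at most $e^{-\alpha/32}$.

*Cheap sets span few edges.* By Lemma 4(a) and a Chernoff bound, a family of $s$ children with price at most $\rho_{j-1}$ spans more than $4Js$ edges with probability at most $e^{\alpha s/2-4Js}\le e^{-3Js}$. There are at most $2^{Js}$ families of size $s$. So, except with probability $e^{-J}$, no such family does.

*Balls grow.* Assume that none of these exceptions occurs for the two given children. This has probability at least $1-2e^{-\alpha/32}-e^{-J}\ge1-\delta$. Let $\mathcal T_i$ be the ball of radius $i$ around one of them.

If $|\mathcal T_i|\le k/2$, at least $\varepsilon|\mathcal T_i|$ edges leave $\mathcal T_i$, and they all lie within $\mathcal T_{i+1}\setminus\mathcal T_{i-1}$. For odd $i$ these families are disjoint, so at most one has price above $\rho_{j-1}$. For the other odd $i$,
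$$|\mathcal T_{i+1}|-|\mathcal T_{i-1}|\ge\frac{\varepsilon|\mathcal T_i|}{4J}\ge\frac{|\mathcal T_{i-1}|}{32J^2}.$$
Since $k\le2^J$, the ball of radius $70J^3$ has more than $k/2$ members. The two balls thus meet, and $140J^3\le J^4-2$. ∎

**Lemma 6.** *For every block $S\in\mathcal P_j$ and every entry, there is a rule on $S$ with expected cost at most $j\,c(S)/J$ that informs each node of $S$ with probability at least $1-\delta$.*

**Proof:** We use induction on $j$. Singletons and blocks with one child are immediate. Otherwise, proceed in three stages.

1. Run the rule of the child that contains the entry. While a burst packet from an informed node has reached a child that has not been started, run that child's rule, with the receiver as its entry. Each child is run at most once.
2. Declare all burst receivers in $S$ informed, repeatedly, until none remains.
3. Apply Lemma 3.

Condition on all burst packets between different children. The rule of a child uses only its internal burst packets and its own extra randomness. These are independent of whether and where the child is started. Thus, for each fixed node $u$, the probability that its child is started but does not inform $u$ is at most $\delta$.

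Fix $v\in S$, and take a path from Lemma 5 leading from the first child to the child of $v$. Stage 1 informs $v$ unless the event just described occurs for $v$ or for one of the senders on the path. Including the probability that there is no such path, $v$ is uninformed after stage 2 with probability at most $J^4\delta$.

Stage 3 therefore has expected cost at most $J^{11}\delta\,c(S)=c(S)/J$, and it leaves each node uninformed with probability at most $\delta$. The children cost at most $(j-1)c(S)/J$ together. ∎

Each node sends only one burst, however many blocks contain it. This sharing across levels keeps the total airtime small.

**Theorem 2.** *There is an absolute constant $K$ such that every reciprocal network with $n\ge3$ nodes and $\Gamma>0$ has a rate-preserving policy with*
$$a_i\le K\,\frac{\lambda_e}{\Gamma}\,\ln\ln n\qquad\text{for all }i\in\mathcal N.$$
*The policy does not need to know when the source updates itself.*

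**Proof:** Consider the rules on $V$ with entry $0$ and finite mean airtimes that inform each node with probability at least $1-\delta$. Their vectors $(m_u)_{u\in V}$ of expected extra airtimes form a convex set, since rules can be mixed at random.

Given a probability vector $q$ on $V$, apply Lemma 6 with $c_u=\frac{q_u}2+\frac1{2(n+1)}$. It gives a rule with $\sum_uq_um_u\le2$. By the separating hyperplane theorem, the convex set must meet $\{m:m_u<3\text{ for all }u\}$. So there is one rule in which every node has expected total airtime at most $\alpha+3$.

We run this rule in real time. An active node $u\in\mathcal N$ gets the whole rate $B$, so that airtime $\tau$ takes time $\tau r_u/(B\Gamma)$. When the source is active for airtime $\tau$, all nodes are silent for time $\tau/\Gamma$. The rule disregards source packets sent at other times. Its expected duration is at most
$$\frac{\alpha+3}{\Gamma}\Big(1+\sum_{u\in\mathcal N}\frac{r_u}B\Big)=\frac{2(\alpha+3)}\Gamma.$$

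Restart the rule in frames of length $F=8(\alpha+3)/\Gamma$, idling if it ends early and aborting it otherwise. By Markov's inequality, it is aborted with probability at most $1/4$. Each node thus becomes fresh in a frame with probability at least $3/4-\delta\ge1/2$. Lemma 1(b) gives
$$a_i\le24(\alpha+3)\frac{\lambda_e}{\Gamma},$$
and $\alpha=O(\ln\ln n)$. Node $u$ sends at most $(\alpha+3)r_u/\Gamma=r_uF/8$ packets per frame on average, so the policy is rate-preserving. ∎

By Theorems 1 and 2, if $\lambda_e\ge2\Gamma$, the best worst-node age of a rate-preserving policy on a reciprocal network equals $\lambda_e/\Gamma$ up to a factor $O(\log\log n)$. If the network is also node-transitive, the same holds among all policies and for every $\lambda_e$.

## V. Hierarchical and Regular Networks

In this section $\lambda_{0j}=\lambda/n$, $r_i=\lambda$ and $B=n\lambda$, as in [4]. We first show that the factor in Theorem 2 cannot be improved.

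Let $h\ge6$ and $n=h^h$. A level-$0$ cluster is a node. A level-$(j+1)$ cluster consists of $h$ level-$j$ clusters, its children. A packet has *type* $j\in\{0,\dots,h-1\}$ with probability $q_j$, where $q_j=h^{-j}/2$ for $j\ge1$ and $q_0\ge1/2$ is the remainder. A packet of type $j$ goes to a uniformly random node inside the sender's level-$(j+1)$ cluster and outside its level-$j$ cluster. This network is reciprocal and node-transitive.

**Theorem 3.** *The hierarchical network has $\Gamma\ge\lambda/2$. Every policy on it, rate-preserving or not, has*
$$\frac1n\sum_{i}a_i\ge\frac{\lambda_e}{32\lambda}\ln\frac h5=\Omega\Big(\frac{\lambda_e}{\Gamma}\log\log n\Big).$$

**Proof:** The set $\mathcal N$ receives rate $\lambda$. For any other nonempty $S$, take a smallest cluster that $S$ splits. It has $m$ children inside $S$ and $h-m$ outside, with $0<m<h$. Each child sends rate at least $\lambda/(2(h-1))$ to each sibling, and $m(h-m)\ge h-1$. Hence $\Gamma\ge\lambda/2$.

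Condition on $N_s$ and consider a window of length $x/\lambda$. On average it has at most $xn$ gossip packets and $x$ source packets. Call a cluster fresh if it contains a fresh node.

Fix $j$. For a level-$(j+1)$ cluster $P$, let $k_P$ count its children that are not yet fresh. Put
$$\Phi=\sum_P(H_h-H_{k_P}),$$
where $H_k$ is the $k$th harmonic number. Initially $\Phi=0$, and one packet raises $\Phi$ by at most $1$.

Packets of type below $j$ do not change $\Phi$. A packet of type $j$ sent within $P$ raises it by $1/k_P$ with probability at most $k_P/(h-1)$, and otherwise leaves it unchanged. At the end of the window, therefore,
$$\mathbb E[\Phi]\le xn\Big(\frac{q_j}{h-1}+\sum_{l>j}q_l\Big)+x\le4x\,\frac n{h^{j+1}}.$$

Let $P$ be the level-$(j+1)$ cluster of a uniformly random node. By Markov's inequality, $H_h-H_{k_P}<16x$ with probability at least $3/4$. Since $H_h-H_k\ge\ln\frac{h+1}{k+1}$, this event implies $k_P/h\ge e^{-16x}-1/h$.

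Let $\pi_j$ be the probability that the level-$j$ cluster of the random node is fresh. If $\pi_0\ge1/2$, then $\pi_{j+1}\ge1/2$, and so
$$\pi_{j+1}-\pi_j=\mathbb E\big[\mathbf 1\{P\text{ is fresh}\}\,k_P/h\big]\ge\tfrac14\big(e^{-16x}-1/h\big).$$
Summing over the $h$ levels gives $he^{-16x}\le5$. Thus $\pi_0<1/2$ whenever $x<\frac1{16}\ln(h/5)$. Lemma 1(a) gives the stated bound. Finally, $\ln h\ge\frac12\ln\ln n$. ∎

The hierarchical network has links of very different rates. When all links have the same rate, and only the total rate is constrained, no growing factor is needed.

**Theorem 4.** *On every connected $d$-regular simple graph with $n\ge2$ nodes and rate $\lambda/d$ in each direction of each edge, there is a policy with $a_i\le78\lambda_e/\lambda$ for all $i$. This policy need not be rate-preserving.*

**Proof:** In each frame, first wait for a source packet. This takes mean time $1/\lambda$.

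Call a node *starved* if fewer than $d/3$ of its neighbors are fresh. If a starved node exists, then one exists within distance two of the fresh set, since a node at distance exactly two has no fresh neighbor. While this is so, pick such a node $w$ and do the following, giving the active node the whole rate $n\lambda$.

1. Move the update to $w$ along a shortest path, each sender repeating until the next node is reached. This takes at most $2d$ packets on average.
2. Let $w$ send until at least $2d/3$ of its neighbors are fresh.

Each pass makes more than $d/3$ nodes fresh, so there are at most $3n/d$ passes. Step 1 thus uses at most $6n$ packets on average in total. Each packet of step 2 makes a new node fresh with probability above $1/3$, so step 2 uses at most $3n$. Together they take mean time at most $9/\lambda$.

When no node is starved, let every node gossip at rate $\lambda$. Each node then receives fresh packets at rate at least $\lambda/3$. Hence every node becomes fresh within total mean time $13/\lambda$. Markov's inequality and Lemma 1(b), with $F=26/\lambda$, give the result. ∎

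## VI. Conclusion

On every reciprocal network, changing only the times at which the nodes gossip brings every node's age to $O((\lambda_e/\Gamma)\log\log n)$, and this factor is order-optimal in the worst case. With free sensing and a total rate constraint, constant age is attainable on every connected regular graph, so dense connectivity is not required for it.

These are statements about what age awareness can achieve. The policy of Theorem 2 uses the topology and network-wide sensing, and we do not claim that it can be computed efficiently. Attaining its bound with local sensing remains open.
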